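# Asymptotically Tight Speedup Bounds for the Shared Memory Switch

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the shared memory switch with $N$ output queues, buffer size $B$, uniform packets, and push-out. Bochkov, Davydow, Gaevoy, and Nikolenko showed that the optimal clairvoyant algorithm for this model, LateQD, drops the packet that would leave last. The online policy Longest Queue Drop (LQD) applies the same rule without knowing future arrivals. We ask how much faster the ports of an online switch must be for it to transmit as many packets as LateQD on every input.

We first show that the required speedup is $\frac12\ln\nu\pm O(\ln\ln\nu)$, where $\nu=\min(N,B)$. For a large speedup $s$, the best competitive ratio, in the worst case over $N$ and $B$, is $1+\Theta(e^{-s})$. We then consider a single cycle of the hard instances of Bochkov et al., in which all queues are flooded from the start, and let the queues die at arbitrary times. No constant speedup suffices even here, but the required speedup, in the worst case over $B$, drops to $\Theta(\log\log\log N)$. LQD attains all upper bounds with any tie-breaking rule, and all lower bounds hold for randomized algorithms.

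## 1 Introduction

When several output queues share one buffer, a switch must decide which packets to discard before it knows which queues will run dry. Competitive analysis measures the cost of this ignorance in lost throughput. The cost can also be measured in hardware: how much faster must an online switch be in order to lose nothing against a clairvoyant one?

The standard policy for the shared memory switch is Longest Queue Drop (LQD), first analyzed competitively in [1, 8]. Bochkov et al. [5] added two objects to its study. The first is the optimal clairvoyant algorithm LateQD. On an overflow, it drops the packet that would be transmitted last by a switch with unlimited memory and LIFO queues. If one pretends that no more packets will arrive, this rule becomes LQD, so the two algorithms differ only in foresight. The second is the family of hard instances $\Phi_k$. It consists of cycles in which $k$ queues are born together, are flooded with packets, and die one per time slot.

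In this work, we ask how much speed the foresight of LateQD is worth, and how much of this price can be forced by choosing the death times within one cycle. We say that an online algorithm has speedup $s$ if each of its ports can send $s$ packets per slot. It *matches* LateQD if it transmits at least as many packets as LateQD does at unit speed.

For arbitrary inputs, we show that the least speedup at which LateQD can be matched is $(\frac12+o(1))\ln\min(N,B)$. A constant speedup therefore never suffices, but it comes close. For $s\ge15$, LQD is $(1+O(e^{-s}))$-competitive, and it matches LateQD if its buffer is enlarged by a fraction $O(e^{-s})$. When $N$ and $B$ are large in terms of $s$, no online algorithm improves either $O(e^{-s})$ term by more than a constant factor.

For a single cycle the answer is very different. By making the death times run a binary counter, we show that speedup $\Omega(\log\log\log N)$ is necessary for a suitable buffer size. We also prove that speedup $O(\log\log\log N)$ lets LQD match LateQD on every cycle, for every buffer size.

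Section 2 reviews related work, and Section 3 defines the model. Sections 4 and 5 prove the upper and lower bounds for arbitrary inputs. Sections 6 and 7 prove the lower and upper bounds for cycles, and Section 8 concludes.

## 2 Related work

Without speedup, LQD was shown in [1, 8] to have competitive ratio between $\sqrt2$ and $2$. The work [5] raised the lower bound to $1.44546086$ and proved a lower bound of $\sqrt2$ for all deterministic online algorithms. Antoniadis et al. [3] gave the first constant upper bound below $2$. Davydow and Nikolenko [7] repaired a step of that proof and obtained $1.683652$, and the revised version of [3] obtains $1.6748$. The work [7] also raises the lower bound for LQD to $1.46929591$ by numerically optimizing the death times in $\Phi_k$, which is the closest precedent for our study of cycles. All these bounds concern switches of equal speed, and we know of no earlier bounds on the speedup needed to match the optimum in this model.

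Trading speed for clairvoyance goes back to Kalyanasundaram and Pruhs [10]. For combined input-output queued switches, speedup $2$ suffices to emulate output queueing [6]. Albers and Schmidt [2] study extra speed and memory for queues with separate buffers. For weighted packets with deadlines, Jeżabek [9] showed that the competitive ratio can approach $1$ exponentially fast in the speedup but never reaches it. Our fixed-speedup result has the same form, although our packets have neither weights nor deadlines.

We use three earlier ideas. Lemma 1(a) is a form of an observation in [3] about how soon LQD transmits a full buffer. The nested random sets in Section 5 come from lower bounds for online matching and load balancing [4, 11]. Lemma 3 uses, in expectation, the linear constraints on online algorithms from [5]. We prove everything we need from these.

## 3 Model description

### 3.1 Basic model

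The switch has $N$ queues and works in slots $1,2,\ldots$ In the *arrival phase* of a slot, any number of packets arrive, each for a given queue. The algorithm then drops new or stored packets so that at most $B$ remain. In the *transmission phase*, each nonempty queue sends one packet.

Instances are finite. We write $\mathrm{OPT}(\sigma)$ for the largest number of packets that can be transmitted on instance $\sigma$; LateQD attains it [5]. We may assume that OPT rejects on arrival every packet that it will not transmit.

**Definition 1.** An online algorithm with integer *speedup* $s\ge1$ may send up to $s$ packets from each queue in a transmission phase. Its buffer has size $B'\ge B$, with $B'=B$ unless stated otherwise. It *matches* OPT on $\sigma$ if the expected number $\mathrm{ALG}(\sigma)$ of packets it transmits is at least $\mathrm{OPT}(\sigma)$. Its *competitive ratio* is $\sup_\sigma \mathrm{OPT}(\sigma)/\mathrm{ALG}(\sigma)$.

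OPT always has unit speed and buffer size $B$. Instances do not depend on the algorithm's random choices.

**Definition 2.** A *cycle* is an instance in which each queue $i$ receives $B$ packets in each of the slots $1,\ldots,e_i$ and nothing afterwards. We say that queue $i$ *dies* in slot $e_i$.

One cycle of $\Phi_k$ is the case $e_i=i$ for $i=1,\ldots,k$.

### 3.2 LQD with speedup

LQD accepts all arrivals of a slot. While it holds more than $B'$ packets, it drops the last packet of a longest queue, breaking ties arbitrarily. A slot in which it drops a packet is an *overflow slot*. The *content* of a slot is the set of packets that LQD holds at the end of the arrival phase.

Let $t_k=s(k-1)$, and divide the transmission phase of slot $k$ into *ticks* $t_k+1,\ldots,t_k+s$. On each tick, every nonempty queue sends its oldest packet. We add a slot $0$ in which nothing happens.

The *stamp* of a packet is the tick on which it will be sent unless it is dropped. Stamps never change, and LQD always drops a packet with the largest stamp. For an overflow slot $k$, let $\mu_k>t_k$ be the smallest stamp dropped in it. For an integer $v$, let $c(v)$ be the last overflow slot $k$ with $\mu_k\le v$, or $0$ if there is none.

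**Lemma 1.** For every integer $v$:

- (a) All packets in the content of slot $c(v)$ have stamps at most $v$ and are transmitted. If $c(v)>0$, there are $B'$ of them.
- (b) A queue that loses a packet in a slot $d>c(v)$ transmits on every tick in $(t_d,v]$.
- (c) Suppose that a queue is idle on a tick $t\le v$ of slot $j$. Then all its packets that arrive in slots $c(v)+1,\ldots,j$ are transmitted by the end of slot $j$.

*Proof.* The content of an overflow slot $k$ has stamps at most $\mu_k$, and no stamp at most $v$ is dropped after slot $c(v)$. This gives (a). In (b), the lost packet has a stamp above $v$, so all stamps in $(t_d,v]$ are present in its queue, and they are never dropped. In (c), the queue loses nothing in these slots by (b), and it is empty at the end of slot $j$. ∎

## 4 Upper bound for LQD

**Theorem 1.** Let $s\ge15$ and $\eta=e^{14-s}$. LQD with speedup $s$ and buffer size $B'\ge B$ is $(1+\eta)$-competitive. It matches OPT on every instance if $B\le(1-\eta)B'$ or if $\min(N,B')\le e^{2s-27}/s$.

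We compare each overflow slot with an earlier one. If every comparison is unfavorable, the number of long queues must decay exponentially with their length. Then the loss is small, and building this profile takes many ports.

*Proof.* Let $\Gamma(k)$ be the number of packets that LQD drops in slots up to $k$, minus the number that OPT rejects in these slots.

For an overflow slot $k$, let $p(k)=c(t_k)<k$. The *age* $a_i(k)$ of queue $i$ is the largest $a\le k-p(k)$ such that, under LQD, the queue transmits on all ticks of slots $k-a,\ldots,k-1$. Put
$$\Psi(k)=\sum_i a_i(k),\qquad V(k)=\Gamma(k)+\Psi(k),\qquad \Psi(0)=V(0)=0.$$

**Lemma 2.** Let $k$ be an overflow slot such that $V(k)>V(c(v))$ for all $v\le t_k$. Then
$$V(k)\le V(p(k))+\eta B'-(B'-B)\qquad\text{and}\qquad \min(N,B')>e^{2s-27}/s.$$

*Proof.* Write $p=p(k)$ and $m=k-p$. For $u\in\{0,\ldots,sm\}$, let $v=t_p+u$ and $c=c(v)\le p$. Call a packet *new* if it arrives in slots $c+1,\ldots,k$. The *surplus* of a set of new packets is the number of them that OPT transmits before slot $k$, minus the same number for LQD. Let $X(u)$ be the surplus of all new packets.

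By Lemma 1(a), every packet that LQD drops in slots $c+1,\ldots,k$ is new, and so are all $B'$ packets in the content of slot $k$. OPT holds at most $B$ new packets at that moment. Hence
$$\Gamma(k)\le\Gamma(c)+X(u)-(B'-B).\tag{1}$$

*Step 1: comparison with slot $p$.* Call queue $i$ *persistent* if $a_i(k)=m$, and let $n$ be the number of persistent queues.

A queue that is not persistent is idle on some tick of slot $j=k-a_i(k)-1\ge p$. By Lemma 1(c), applied to $c(t_k)=p$, LQD transmits all its arrivals from slots $p+1,\ldots,j$. Of its later arrivals, LQD transmits $sa_i(k)$ before slot $k$, and OPT at most $a_i(k)$. Thus
$$\text{its arrivals in slots }p+1,\ldots,k\text{ have surplus at most }-a_i(k).\tag{2}$$

For $u=sm$ we have $c=p$, and each persistent queue has surplus at most $m$. So $X(sm)+\Psi(k)\le2nm$, and (1) gives
$$V(k)\le V(p)-\Psi(p)+2nm-(B'-B).\tag{3}$$
The hypothesis now implies $\Psi(p)<2nm$. In particular $n\ge1$. Also $p\ge1$, because nothing is transmitted in slot $0$.

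*Step 2: comparison with earlier slots.* Take any $u$, and note that $c\ge p(p)$. The new packets of queue $i$ that arrive before slot $p-a_i(p)$ are transmitted by LQD by tick $t_p$. Indeed, if there are any, then $p-a_i(p)-1>p(p)$, so the queue is idle on a tick of that slot and Lemma 1(c) applies. Of the other new packets of queue $i$, OPT transmits at most $a_i(p)+m$ before slot $k$.

Every packet that LQD sends on a tick in $(v,t_k]$ is new. Hence a persistent queue has surplus at most $a_i(p)+m-(sm-u)$.

Let $\mathcal H$ be the set of non-persistent queues that lose a packet in slots $p(p)+1,\ldots,p$. For $i\in\mathcal H$, let $d_i$ be the last such slot, and let $t_p+h_i+1$ be the smallest stamp that queue $i$ loses in it. Then $h_i\ge0$, and $a_i(p)\ge p-d_i$ by Lemma 1(b). The packets of queue $i$ with stamps $t_p+1,\ldots,t_p+h_i$ lie in the content of slot $p$, so they are transmitted by tick $t_k$.

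Call $u$ *exceptional* if $t_p+u+1=\mu_d$ for an overflow slot $d\in(p-m,p]$. At most $m$ values are exceptional. For any other $u$, consider the packets that arrive to a non-persistent queue $i$ in slots $c+1,\ldots,p$.

- If $i\in\mathcal H$ and $h_i>u$, their surplus is at most $a_i(p)+m-(h_i-u)$.
- Otherwise, if the queue loses nothing in these slots, LQD transmits all of them by tick $t_k$. Their surplus is at most $0$.
- In the remaining case, $i\in\mathcal H$, $d_i>c$, and $h_i\le u$. Then $v<\mu_{d_i}\le t_p+h_i+1\le v+1$, so $d_i\le p-m$. Their surplus is at most $a_i(p)+m\le2a_i(p)$.

Define
$$r(u)=|\{i\in\mathcal H:h_i>u\}|,\qquad E(u)=\sum_{i\in\mathcal H}\max(h_i-u,0),$$
$$F(u)=E(u)+n\big((s-6)m-u\big).$$
Adding up all the bounds, including (2), we get for every non-exceptional $u$
$$X(u)+\Psi(k)\le2\Psi(p)-n\big((s-2)m-u\big)+m\,r(u)-E(u)<m\,r(u)-F(u).$$
The left side is positive, since otherwise (1) would give $V(k)\le V(c)$. Hence
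$$r(u)>F(u)/m\quad\text{for every non-exceptional }u.\tag{4}$$

*Step 3: exponential decay.* We have $F(u)-F(u+1)=r(u)+n$. So $F$ is decreasing, and by (4), $F(u+1)\le e^{-1/m}F(u)$ for non-exceptional $u<(s-7)m$. At least $(s-12)m$ values in $[4m,(s-7)m)$ are non-exceptional, and $F((s-7)m)\ge nm$. Thus $F(4m)\ge nm\,e^{s-12}$. Since $s\ge15$,
$$Z:=E(4m)=F(4m)-(s-10)nm\ge\tfrac12nm\,e^{s-12}.$$
The content of slot $p$ has at least $Z$ packets with stamps above $t_p+4m$. So $Z\le B'$, which gives $2nm\le\eta B'$. Together with (3), this proves the first assertion.

*Step 4: the number of ports.* Let $\nu=\min(N,B')$, and choose a non-exceptional $u\le m$. By (4), $r(u)>E(u)/m$. At most $E(u)/(2m)$ queues of $\mathcal H$ have $h_i>3m$. Therefore at least $E(u)/(2m)\ge Z/(2m)$ of them have $h_i\le3m$. Each of these has $d_i\le c':=c(t_p+4m)$, and hence $a_i(p)\ge p-c'$.

The $Z$ packets found in Step 3 are not in the content of slot $c'$. That content consists of $B'$ packets that are never dropped, so at least $Z$ of them were transmitted in slots $c',\ldots,p-1$. LQD sends at most $s\nu$ packets per slot, and so $p-c'\ge Z/(s\nu)$. Therefore
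$$2nm>\Psi(p)\ge\frac{Z^2}{2ms\nu}\ge\frac{n^2m\,e^{2s-24}}{8s\nu},$$
and $\nu>e^{2s-24}/(16s)>e^{2s-27}/s$. ∎

We return to the theorem. If there is no overflow, there is nothing to prove. Otherwise $\mathrm{OPT}(\sigma)-\mathrm{LQD}(\sigma)\le V(k_0)$, where $k_0$ is the last overflow slot. Lemma 2 gives a chain $k_0>k_1>\dots>k_\ell=0$ in which $k_{j+1}=c(v)$ for some $v\le t_{k_j}$, and
$$V(k_j)\le V(k_{j+1})+\eta B'.$$
By Lemma 1(a), the contents of $k_0,\ldots,k_{\ell-1}$ are disjoint sets of $B'$ transmitted packets. Hence $V(k_0)\le\eta\ell B'\le\eta\,\mathrm{LQD}(\sigma)$.

Under either additional condition, Lemma 2 lets us choose the chain with $V(k_j)\le V(k_{j+1})$ at every step. Then $V(k_0)\le0$. ∎

## 5 General lower bound on online algorithms

We now build the exponential profile that appeared in the last proof. Short bursts on auxiliary ports occupy part of the buffer and release it gradually.

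**Theorem 2.** Let $s\ge1$, and let $n=2^\ell$ be the smallest power of two with $n\ge e^{s+2}$. Suppose that
$$N\ge97sn^2,\qquad B\ge8sn^2\ell^3,\qquad B\le B'\le\Big(1+\frac1{16n}\Big)B.$$
Then every randomized online algorithm with speedup $s$ and buffer size $B'$ has competitive ratio at least $1+\frac1{56n}$.

*Proof.* We first choose integers $n=n_0>n_1>\dots>n_J=1$. For $i=1,\ldots,\ell$ and $a=n/2^i$, descend from $2a$ to $a$ in at most $i^2$ steps, each of size at most $\lceil a/i^2\rceil$. Then $J\le\ell^3$ and $\sum_{j\ge1}n_j\le12n$.

Put $\delta_j=1-n_j/n_{j-1}$. A step from $P$ to $Q$ in block $i$ satisfies
$$\sum_{x=Q+1}^{P}\frac1x-\frac{P-Q}{P}\le\frac a{i^2}\Big(\frac1Q-\frac1P\Big).$$
These errors sum to at most $1/(2i^2)$ over the block. Hence $\sum_j\delta_j\ge\ln n-2\ge s$.

*The instance.* Let $L=\lfloor B/n\rfloor\ge8sn\ell^3$. We use a set $A_0$ of $n$ main queues and $M=96sn^2$ auxiliary queues. Let $A_j$ be a uniformly random subset of $A_{j-1}$ of size $n_j$.

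There are $J$ stages, and stage $j$ lasts $\lceil Ln_j/M\rceil$ slots. In its first slot, each queue of $A_{j-1}$ receives $L$ packets, and $Ln_j$ more packets are spread as evenly as possible over the auxiliary queues. After the stages come $L$ waiting slots, in the first of which the queue in $A_J$ receives $L$ packets. Then, in one final slot, $nL$ packets arrive to an arbitrary queue.

The total duration $D$ of the stages is at most $J+12nL/M$, so $snD\le L/4$. Let $Z=L\sum_{j\ge1}n_j$ be the number of auxiliary packets.

*The offline algorithm.* In stage $j$, accept the auxiliary packets and the packets for $A_{j-1}\setminus A_j$. The auxiliary packets leave within their stage, so the buffer holds at most $L(n-n_j)+Ln_j\le B$ packets. Then accept the $L$ packets for $A_J$. The buffer empties during the waiting slots, and the final arrivals fit as well. This algorithm transmits $Z+2nL\le14nL$ packets.

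*The online algorithm.* Consider the end of the first arrival phase of stage $j$. Let $Y_j$ be the number of packets then held in $A_0\setminus A_j$, with $Y_0=0$. Let $U_j\le Y_{j-1}$ be the number held in $A_0\setminus A_{j-1}$, and let $\lambda_j$ be the number of auxiliary packets of this stage rejected on arrival.

The queues of $A_{j-1}$ hold at most $B'-U_j-Ln_j+\lambda_j$ packets. Given the history so far, $A_j$ is uniformly random in $A_{j-1}$. Therefore
$$\mathbb EY_j\le(1-\delta_j)\,\mathbb EY_{j-1}+\delta_j\,(B'-Ln_j+\mathbb E\lambda_j).$$
For $G_j=B'-\mathbb EY_j+\sum_{i\le j}\mathbb E\lambda_i$, this implies
$$\frac{G_j}{n_j}\ge\frac{G_{j-1}}{n_{j-1}}+\delta_jL.$$
Since $G_0\ge nL$, we get $G_J\ge(s+1)L$.

Before the final slot, the algorithm transmits at most $Z-\sum_j\lambda_j$ auxiliary packets. From the main queues it transmits at most $snD$ packets during the stages and at most $Y_J+sL$ during the waiting slots. From the final slot on, it transmits at most $B'$ packets. Its expected total is therefore at most
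$$Z+2B'+snD+sL-G_J\le Z+2B'-\tfrac34L\le Z+2nL-\tfrac14L,$$
where we used $B'-nL\le B/(16n)+n\le L/4$. Some instance in the support of our distribution thus has ratio at least $1+\frac1{56n}$. ∎

The estimate holds for the packets of one copy of the instance whatever else is in the buffer. Repeating independent copies therefore extends the bound to competitiveness with an additive constant.

The conditions on $N$ and $B$ hold once $\min(N,B)\ge Cs^4e^{2s}$ for an absolute constant $C$. Combining this with Theorem 1 gives our first main result.

**Corollary 1.** Let $B'=B$ and $\nu=\min(N,B)\to\infty$. The least speedup $s^*$ with which some online algorithm matches OPT on all instances satisfies
$$\tfrac12\ln\nu-2\ln\ln\nu-O(1)\le s^*\le\tfrac12\ln\nu+\tfrac12\ln\ln\nu+O(1).$$
LQD attains the upper bound.

## 6 Lower bound for cycles

From now on, $B'=B$. A cycle has no auxiliary bursts, so the adversary controls only the death times.

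### 6.1 Prescribing the online throughput

Split the queues uniformly at random into groups $1,\ldots,J$ of given positive sizes, and let $n_j$ be the total size of the groups after group $j$. Give the groups *positions* $B\le w_1<\dots<w_J$, and let $w_0=0$. Let $\tau$ be the continuous function with $\tau(0)=0$ and slope $1/n_{j-1}$ on $[w_{j-1},w_j]$.

Put $T_j=\tau(w_j-B)$. Assume that these numbers are multiples of $s$, and let group $j$ die in the slot $k$ with $t_k=T_j$. Informally, LQD empties group $j$ once it has sent $w_j$ packets, and the group dies $B$ packets earlier.

**Lemma 3.** On this random cycle, every online algorithm with speedup $s$ transmits at most $w_J$ packets in expectation.

*Proof.* For a queue $i$ in group $j$, let $z_i$ be $T_j$ plus the number of packets it transmits from its death slot on. The queue transmits at most $z_i$ packets in total. Let $P_j$ be the expected sum of $z_i$ over groups $1,\ldots,j$. We prove by induction that
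$$P_j\le w_j-n_j\tau(w_j).$$
This is trivial for $j=0$, and for $j=J$ it gives the lemma.

Choose $a<j$ with $w_j-B\in[w_a,w_{a+1})$. When group $j$ dies, every queue $i$ of an earlier group holds at least $z_i-T_j$ packets. Sum this over groups $a+1,\ldots,j-1$. The $n_{j-1}$ queues that still receive packets then hold, in expectation, at most
$$B-P_{j-1}+P_a+(n_a-n_{j-1})T_j$$
packets. Given the history, group $j$ is a uniformly random subset of these queues, of relative size $\delta=1-n_j/n_{j-1}$. Hence
$$P_j\le(1-\delta)P_{j-1}+\delta\,(B+P_a+n_aT_j).$$
For each $b$, the function $w-n_b\tau(w)$ is constant on $[w_b,w_{b+1}]$. So the induction hypothesis gives $P_a+n_aT_j\le w_j-B$ and $P_{j-1}\le w_j-n_{j-1}\tau(w_j)$. Substituting these completes the step. ∎

### 6.2 A binary counter

**Theorem 3.** For every $s\ge1$, there are $B$ and $N$ with $\ln\ln\ln N\le4s+O(1)$ such that no randomized online algorithm with speedup $s$ matches OPT on all cycles with $N$ queues.

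*Proof.* We describe the construction with rational numbers. At the end we multiply $B$, all positions, and all packet counts by a common integer, keeping the group sizes. This scales all times by the same factor. A suitable factor makes the packet counts integral and every $T_j$ a multiple of $s$. Let
$$K=\lceil e^{4s}\rceil,\qquad B=2K+4,\qquad \varepsilon=2^{-K-1},\qquad q=B+\varepsilon.$$

*Groups.* The groups form generations $g=0,\ldots,2^K$. Number the bits of $g$ by $1,\ldots,K+1$, starting from the lowest. For every set bit $b$, generation $g$ has a group with position $gq+K+b$ and *label* $2b$. If $g<2^K$, it also has a *closing* group with position $gq+q$ and label $B$.

If $i$ is the lowest zero bit of $g$, call the groups of bits $1,\ldots,i-1$ *flat*. Define the sizes backwards. The last group has size $1$. A flat group has the same size as the next group. Every other group is $sB/\varepsilon$ times as large as all later groups together.

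There are $2^{O(K)}$ groups, and each multiplies the total size by $2^{O(K)}$. So $\ln\ln N=O(K)$, as required.

*The offline algorithm.* It accepts packets for a group only when the group dies, and spreads them evenly over its queues. The number accepted is the label of the group minus the preceding label in its generation, or the label itself for the first group. The total is $2^KB+2K+2$. By Lemma 3, an online algorithm transmits in expectation at most
$$w_J=2^Kq+2K+1=2^KB+2K+\tfrac32.$$

It remains to check that the offline algorithm fits in its buffer. Generation $0$ is a single group that receives $B$ packets. Now take a group of generation $g+1$ with label $\lambda$ and position $(g+1)q+z$. It dies at time $\tau(gq+z+\varepsilon)$.

We claim that by this time the algorithm has sent all packets of generations before $g$ and at least $\lambda$ packets of generation $g$. The buffer then holds at most $(B-\lambda)+\lambda=B$ packets. Let $i$ be the lowest zero bit of $g$. There are two cases.

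*The group is closing or belongs to a bit above $i$.* Then generation $g$ has a non-flat group with label $\lambda$ and position $gq+z$. Let $\gamma$ be its size. This group and all earlier ones die by time $\tau(gq+z)$. Sizes are nonincreasing, so each of their queues gets at most $B/\gamma$ packets.

The later groups have total size $\varepsilon\gamma/(sB)$. Hence
$$\tau(gq+z+\varepsilon)-\tau(gq+z)\ge sB/\gamma.$$
This is at least $B/\gamma$ slots, which is enough to empty all these queues.

*The group belongs to bit $i$.* Here $\lambda=2i$ and $z=K+i$. The closing group of generation $g$ dies at time $\tau(gq+\varepsilon)$. By then all groups of generation $g$ have died, and by the first case all earlier generations have been sent.

The first $i$ groups of generation $g$ have a common size $\gamma$, and each gets at least $2$ packets. All later groups together have size at most $\gamma$. So the slope of $\tau$ is at least $1/(2i\gamma)$ on $[gq,gq+K]$. For $b=1,\ldots,i$, it is at least $1/(2(i-b+1)\gamma)$ on $[gq+K+b-1,\,gq+K+b]$. Thus
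$$\tau(gq+K+i+\varepsilon)-\tau(gq+\varepsilon)\ge\frac1{2\gamma}\Big(\frac Ki-1+\ln i\Big)\ge\frac{\ln K}{2\gamma}\ge\frac{2s}\gamma.$$
This is at least $2/\gamma$ slots, so each of the $i$ groups has sent at least $2$ packets. ∎

## 7 Upper bound for cycles

The counter needs a number of generations that is doubly exponential in $s$. We now show that this is unavoidable. The main difficulty lies in the following offline problem.

### 7.1 A descent problem

There is a sequence of rounds. Each round has a positive nonincreasing function $\alpha$ on $[0,1]$, and we put $\tau(x)=\int_0^x dw/\alpha(w)$. A *state* is a round together with a position $x\in[0,1]$. From it, a *move* of length $y\in[0,x]$ leads to position $x-y$ in the next round and costs
$$\kappa(y)=\alpha(x-y)\,\tau(x).$$
The function $\kappa$ is nondecreasing, and even a move of length $0$ has positive cost if $x>0$. All rounds are known in advance.

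**Proposition 1.** Let $K\ge1$ be an integer. If there are fewer than $2^K$ rounds, then some path from position $1$ through all rounds has total cost $O(1+\ln K)$.

For the proof, put
$$I=5K,\qquad R=6I(I+1),\qquad C=40\ln R,\qquad d_j=R^{j-K}\quad(j\ge0).$$
For a state with $x>0$, let $\pi(y)=\tau(x-y)/\tau(x)$ for $y\le x$, and $\pi(y)=0$ for $y>x$. Then $\pi(0)=1$, and for $a\le x$ and $b\ge a$,
$$\pi(a)-\pi(b)=\int_a^{\min(b,x)}\frac{dy}{\kappa(y)}.\tag{5}$$

**Definition 3.** A state is a *trap of level* $j\ge1$ if
$$x>d_j,\qquad \kappa(d_j)\le R^2d_j,\qquad \pi(2d_{j+5})\ge\tfrac12\pi(d_j/2).$$

A state may be a trap of several levels. No trap has level $K$ or more.

**Lemma 4.**

- (a) If $j\ge1$, $x>0$, and $\pi(d_j)\ge\frac12$, then either some move of length $y\ge d_j/2$ costs at most $Cy$, or the state is a trap of level at least $j$.
- (b) If $j\ge0$ and a state is not a trap of any level above $j$, then some move has $\kappa(y)\le Cy+d_j/R$.

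*Proof.* (a) Suppose that there is no such move. Since $\pi(d_K)=0$ and $K/R\le\frac18$, there is a smallest $i\ge j$ with $\pi(d_i)-\pi(d_{i+1})\ge1/R$, and it satisfies $\pi(d_i)\ge\frac38$. In particular $x>d_i$. By (5), $1/R\le d_{i+1}/\kappa(d_i)$, so $\kappa(d_i)\le R^2d_i$. Again by (5),
$$\pi(d_i/2)-\pi(2d_{i+5})\le\frac{\ln(4R^5)}C\le\frac3{16}\le\frac12\pi(d_i/2).$$
Hence the state is a trap of level $i$.

(b) Otherwise $x>0$, and (5) gives $1-\pi(d_{j+1})\le\ln(1+CR^2)/C\le\frac12$. Both alternatives of (a), at level $j+1$, are then contradictions. ∎

At a trap, we will either pay a small loss or jump ahead. Jumping pays off if a second trap appears nearby soon afterwards. If none appears soon, half of the rounds have passed. This halving is the counterpart of the binary counter.

Define the *$\iota$-debt* of a path as
$$\text{cost}-\Big(C+1+\frac\iota I\Big)\cdot(\text{distance covered})-d_0\cdot(\text{number of moves}).$$
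Debt is additive and nonincreasing in $\iota$. Let $\theta_\iota=(\iota+1)/R$, so that $\theta_\iota\le\frac1{6I}$ for $\iota\le I$.

**Lemma 5.** Let $j,h\ge0$ and $\iota=j+4h\le I$. Take any state and any horizon $M<2^h$ that does not exceed the number of remaining rounds. Then there is a path from this state of one of two kinds:

- (A) it has exactly $M$ moves and $\iota$-debt at most $\theta_\iota d_{j+1}$;
- (B) it has fewer than $M$ moves, ends at a trap of some level $i>j$, and has $\iota$-debt at most $\theta_\iota d_i$.

*Proof.* Call such a path a $(j,h)$-path. We use induction on $\iota$ and, for fixed $\iota$, on $M$. The case $M=0$ is trivial, so let $M,h\ge1$. If $j=0$, apply Lemma 4(b) until the horizon or the first trap. Every move then has nonpositive debt.

Now let $j\ge1$ and $d=d_j$. There are two ways to finish.

1. We find a nonempty path of at most $M$ moves with $\iota$-debt at most $0$. Then we append a $(j,h)$-path for the remaining, smaller horizon.
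2. We find a path with $\iota$-debt at most $d$, followed by a $(j-1,h)$-path or a $(j,h-1)$-path that exhausts the horizon or ends at a trap of level above $j$. Their concatenation is a $(j,h)$-path, because $d=d_{j+1}/R$ and $\theta_{\iota-1}+1/R=\theta_\iota$.

Start with a $(j-1,h)$-path $P$ for horizon $M$. Unless rule 2 applies, $P$ ends before the horizon at a trap $u$ of level $j$, with $(\iota-1)$-debt at most $d/(6I)$. If $u$ is also a trap of a higher level, then $P$ is of kind (B).

*Paying at $u$.* Otherwise, make the move of Lemma 4(b) at $u$, and continue with a $(j-1,h)$-path for the remaining horizon. Unless rule 2 applies, we reach a trap $v$ of level $j$ before the horizon, with total $(\iota-1)$-debt at most $d/(2I)$. Write $x_u$ and $x_v$ for the two positions.

If $x_v\le x_u-d/2$, the $\iota$-debt is at most $0$, and rule 1 applies. If fewer than $2^{h-1}$ moves remain, we append a $(j,h-1)$-path, and rule 2 applies. So we may assume that $x_v>x_u-d/2$ and that fewer than $2^{h-1}$ moves lead from $u$ to $v$.

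*Jumping at $u$.* Return to the end of $P$ and make the move of length $d$ instead. The $(\iota-1)$-debt is now at most $2R^2d\le d_{j+4}/R$. Continue with a $(j+3,h-1)$-path, whose index is $\iota-1$, with the horizon ending at the round of $v$. If this path stops at a trap of level at least $j+4$, the whole path is of kind (B).

Otherwise, we reach the round of $v$ at a position $x\le x_u-d<x_v-d/2$, with $(\iota-1)$-debt at most $\theta_\iota d_{j+4}$. If $x\le x_v-d_{j+5}$, the $\iota$-debt is at most $d_{j+4}-d_{j+5}/I\le0$, and rule 1 applies. If not, then since $v$ is a trap of level $j$, the function $\tau$ of this round satisfies
$$\tau(x-d_{j+5})\ge\tau(x_v-2d_{j+5})\ge\tfrac12\tau(x_v-d/2)\ge\tfrac12\tau(x).$$
All arguments here are positive, because Definition 3 forces $x_v>2d_{j+5}$.

So Lemma 4(a) applies at $x$ with level $j+5$. If the state is a trap of level at least $j+5$, our path is of kind (B). Otherwise there is a move of length $y\ge d_{j+5}/2$ and cost at most $Cy$. It lowers the debt by at least $y\ge d_{j+4}$, and rule 1 applies. ∎

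*Proof of Proposition 1.* Apply Lemma 5 with $j=K-1$ and $h=K$. Kind (B) is impossible. So the cost is at most $\theta_\iota d_K+(C+2)+2^Kd_0\le C+4$. ∎

By scaling, the same problem on an interval $[0,x]$ has a path of cost $O(1+\ln K)\cdot x$.

### 7.2 Reduction to the descent problem

**Theorem 4.** There is an absolute constant $c_0$ such that for all $B$, all $N\ge100$, and all $s\ge c_0\ln\ln\ln N$, LQD with speedup $s$ matches OPT on every cycle with at most $N$ queues.

*Proof.* We may assume $s\ge8$. Let $a_k$ be the number of queues that receive packets in slot $k$, and let $k^*$ be the last slot with arrivals.

If $sa_1>B$, LQD sends its whole buffer in slot $1$, while OPT accepts at most $B$ packets in that slot. So it suffices to consider the cycle obtained by deleting slot $1$. Hence we may assume $sa_1\le B$.

After the arrival phase, a queue that has just received packets is at most one packet shorter than the longest queue of LQD. As $sa_1\le B$, it holds at least $s$ packets. So each queue $i$ transmits on exactly the ticks $1,\ldots,f_i$ for some $f_i$.

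*When queues finish.* Let $W(t)$ be the number of packets that LQD sends by tick $t$, and put $W_k=W(t_k)$. Then $\mathrm{LQD}(\sigma)=W_{k^*}+B$. For $1\le j\le k^*$, let $\phi_j$ be the first tick with $W(\phi_j)\ge W_j+B$. We claim that
$$f_i\ge\phi_j-1\quad\text{for }j\le e_i,\qquad\qquad f_i\le\phi_{e_i}.\tag{6}$$

For the first bound, suppose that $f_i+1<\phi_j$. Since $\phi_j\le t_j+B$, queue $i$ has a packet with stamp $f_i+1$ before the drops of slot $j$. This packet is dropped, so $c(f_i+1)\ge j$. Lemma 1(a) then gives $W(f_i+1)\ge W_j+B$, a contradiction.

For the second bound, let $j=e_i$. In the content of slot $j$, queue $i$ has at least $f_i-t_j$ packets, and every queue with arrivals in that slot has at least $f_i-1-t_j$. The remaining queues never receive packets again. Hence $W(f_i-1)-W_j<B$, which proves (6).

*Generations.* Let $D_k$ be the number of packets that OPT sends before slot $k$. Packets that arrive after slot $c$ go to at most $a_{c+1}$ queues. So for $1\le c<k$,
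$$D_k\le D_c+B+a_{c+1}(k-c-1),\qquad\text{and always}\qquad D_k\le a_1(k-1).\tag{7}$$

Generation $g$ consists of the slots $k\in[1,k^*]$ with $gB\le W_k<(g+1)B$. Let $k_g$ be its first slot. At most $B$ packets are sent per slot, so no generation before that of $k^*$ is empty.

For $x\in[0,B)$ with $gB+x\le W_{k^*}$, let $k(g,x)$ be the last slot with $W_k\le gB+x$, and put
$$\Delta_g(x)=D_{k(g,x)}-gB.$$
We prove by induction on $g$ that
$$\Delta_g(x)\le x/2.\tag{8}$$
This gives $D_{k^*}\le W_{k^*}$, and hence $\mathrm{OPT}(\sigma)\le D_{k^*}+B\le\mathrm{LQD}(\sigma)$.

For $g=0$ and $k=k(0,x)$, we have $\phi_1>t_k$. So (6) gives $W_k=sa_1(k-1)$, and (7) gives $\Delta_0(x)\le x/s$.

For $g\ge1$, define
$$\alpha_g(w)=a_{k(g-1,w)+1}\in[1,N],\qquad \tau_g(x)=\int_0^x\frac{dw}{\alpha_g(w)}.$$
The value $\alpha_g(w)$ is nonincreasing in $gB+w$. We show that either $\Delta_g(x)\le0$, or
$$\Delta_g(x)\le\Delta_{g-1}(w)+\frac3s\,\alpha_g(w)\,\tau_g(x)\qquad\text{for all }w\in[0,x].\tag{9}$$
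Put $k=k(g,x)$, $m=k-k_g\ge-1$, and $m'=k_g-k_{g-1}\ge1$.

*Case $m\le m'$.* Let $a=a_{k_{g-1}}$. Since $W_{k_g-1}<W_{k_{g-1}}+B$, (6) shows that these $a$ queues transmit throughout slots $k_{g-1},\ldots,k_g-2$. Thus $sa(m'-1)<B$, and so $am'\le2B/s$.

Before slot $k_{g-1}$, OPT accepts at most $gB-B/2$ packets. This is trivial for $g=1$. For $g\ge2$ it follows from (8) for slot $k_{g-1}-1$, which lies in generation $g-2$. Therefore
$$D_k\le gB-\frac B2+a(m+m')\le gB-\frac B2+\frac{4B}s\le gB,$$
that is, $\Delta_g(x)\le0$.

*Case $m>m'$.* Apply (7) with $c=k(g-1,w)\ge k_{g-1}-1$. This gives
$$\Delta_g(x)\le\Delta_{g-1}(w)+2m\,\alpha_g(w).$$
So (9) follows once we show that $\tau_g(x)\ge(s-2)m$.

Consider the $sm-1$ ticks $t\in(t_{k_g}+1,t_k]$. If $W(t-1)\le gB+w<W(t)$, then the slot $j=k(g-1,w)+1$ has $\phi_j\ge t$. By (6), at least $\alpha_g(w)$ queues transmit on tick $t-1$. Unless some queue has $f_i=t-1$, this means $\alpha_g(w)\le W(t)-W(t-1)$, and the tick contributes at least $1$ to $\tau_g(x)$.

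If $f_i=t-1$, then (6) gives $\phi_{e_i}\in\{t-1,t\}$. Thus $W_{k_g}<W_{e_i}+B\le W_k$, so $e_i$ is one of the $m'$ slots of generation $g-1$. This excludes at most $2m'$ ticks. Hence $\tau_g(x)\ge sm-1-2m'\ge(s-2)m$.

*Choosing a path.* Iterate (9), stopping if a nonpositive $\Delta$ is met. For every sequence $x=x_g\ge x_{g-1}\ge\dots\ge x_0\ge0$, we obtain
$$\Delta_g(x)\le\frac xs+\frac3s\sum_{h=1}^g\alpha_h(x_{h-1})\,\tau_h(x_h).$$
The sum is the cost of a path in the descent problem on $[0,x]$ with rounds $h=g,g-1,\ldots,1$.

By monotonicity, at most $\log_2N$ rounds have $\alpha_h(0)>2\alpha_h(x)$. In any other round we can move to $0$ at cost at most $2x$, after which all moves are free. Use Proposition 1 for the at most $\log_2N$ rounds before the first such opportunity, or for all rounds if there is none. The total cost is $O(\ln\ln\ln N)\cdot x$. For a large enough $c_0$, this proves (8). ∎

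Theorems 3 and 4 give our second main result.

**Corollary 2.** In the worst case over $B$, the least speedup with which an online algorithm can match OPT on all cycles with at most $N$ queues is $\Theta(\log\log\log N)$. LQD attains the upper bound.

## 8 Conclusion

We have determined asymptotically how much speed replaces the foresight of LateQD in a shared memory switch with uniform packets and push-out:

- on arbitrary instances, the required speedup is $(\frac12+o(1))\ln\min(N,B)$;
- on a single cycle with arbitrary death times, it is $\Theta(\log\log\log N)$ in the worst case over $B$;
- for speedup $s\ge15$, in the worst case over $N$ and $B$, the best competitive ratio is $1+\Theta(e^{-s})$, and a fraction $\Theta(e^{-s})$ of extra memory is necessary and sufficient to match LateQD.

LQD attains each bound, and randomization improves none of them at this level of precision. Our upper bound for cycles uses the fact that all queues are born together. The required speedup remains open for the larger class of instances in [5], where each queue is flooded during its own time interval.
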